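# Student's test for the linear correlation between Gaussian random vectors of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puccetti (2022) extended Pearson's correlation to two random vectors of dimension $d$, and left open the finite sample distribution and the asymptotic variance of the empirical coefficient. We prove that Student's classical test, with its $n-2$ degrees of freedom, remains valid for this coefficient. If one vector is Gaussian and independent of the other, the nominal level is never exceeded, whatever the sample size $n\ge3$, the dimension and the covariance matrices.

For jointly Gaussian vectors the test is also minimax up to a single observation. If some test, in some dimension, detects every correlation of at least $\rho_0>0$ with a prescribed power of 80% or more from $n\ge6$ observations, then Student's test at the same level does so from $n+1$ observations in every dimension.

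Still in the Gaussian case, we give finite sample confidence intervals for $n\ge2d+3$. We also show that Fisher's $z$-interval is asymptotically valid, uniformly in the covariance structure, if and only if $d=o(\sqrt n)$. Finally, we compute the asymptotic variance for all vectors with finite fourth moments and invertible covariance matrices.

**MSC:** 62H20 (primary), 62H15, 60E15, 15A45.
**Keywords:** multivariate correlation, Student's test, minimax testing, trace norm, Gaussian quadratic forms.

## 1 Introduction and motivation

Let $\hat\rho$ be the sample correlation of $n$ independent copies of a pair of random variables $(X,Y)$ with correlation $\rho$, and put

$$z=\operatorname{artanh}\rho,\qquad \hat z=\operatorname{artanh}\hat\rho,\qquad T=\frac{\sqrt{n-2}\,\hat\rho}{\sqrt{1-\hat\rho^2}}=\sqrt{n-2}\,\sinh\hat z. \tag{1.1}$$

Much of the practical value of Pearson's coefficient comes from four facts going back to Student (1908) and Fisher (1915, 1921); see Muirhead (1982, Ch. 5).

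S1. *Level.* If $X$ is Gaussian and independent of a continuous $Y$, then $T$ has Student's distribution with $n-2$ degrees of freedom.

S2. *Power.* If $(X,Y)$ is Gaussian, the power of the resulting test depends only on $\rho$ and $n$.

S3. *Optimality.* In that model, the one-sided test is most powerful among location and scale invariant tests.

S4. *Confidence.* In that model, $\hat z-z$ is approximately $\mathcal N(0,1/(n-3))$.

For two $\mathbb R^d$-valued vectors, Puccetti (2022) derived from mass transportation the coefficient

$$\rho=\frac{\operatorname{tr}(\Sigma_{XY})}{\operatorname{tr}\left((\Sigma_X\Sigma_Y)^{1/2}\right)}, \tag{1.2}$$

and showed that it has the population properties of Pearson's. Its estimator $\hat\rho$ is obtained by inserting the sample covariance matrices. That paper relies on the bootstrap for inference, and closes by asking for the asymptotic variance and the finite sample distribution of $\hat\rho$.

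For $d>1$ the law of $\hat\rho$ depends on the unknown covariance matrices, even for independent Gaussian vectors. A formula for it would therefore not yield a test. What inference needs is the worst case over these nuisance parameters. We show that S1–S4 survive as inequalities, and that the dimension does not appear in the first three. In particular, under independence and with one Gaussian vector, the worst case is exactly Student's law.

### Existing inference for association measures

Likelihood ratio tests of independence require $n>2d$. Tests with an exact level in any dimension can be obtained by permutation or, for Gaussian data, from the spherical scores of Läuter et al. (1998). The distance correlation $t$-test of Székely and Rizzo (2013) is calibrated in the limit $d\to\infty$. The minimax results we know for independence testing in high dimension concern other measures of dependence and hold up to multiplicative constants; see Ramdas et al. (2016) and Kim et al. (2022). Here the loss is additive, and is at most one observation.

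The denominator in (1.2) was differentiated by Rippl et al. (2016). Mordant and Segers (2022) use this derivative to obtain limit laws for related coefficients in fixed dimension. Recent finite sample work on other functions of a covariance matrix includes Archakov and Hansen (2026) and Tamano (2026). We know of no earlier finite sample calibration of (1.2) that avoids resampling.

### A trace norm approach

For a square matrix $M$, let $\|M\|_1$ be the sum of its singular values, and put $r(M)=\operatorname{tr}(M)/\|M\|_1$, with $r(0)=0$. If $A,B$ are $N\times d$ matrices, then $A'AB'B$ and $AB'BA'$ have the same nonzero eigenvalues. Hence

$$\frac{\operatorname{tr}(A'B)}{\operatorname{tr}\left((A'A\,B'B)^{1/2}\right)}=r(AB'). \tag{1.3}$$

We read the denominator as the sum of the square roots of the eigenvalues, so singular matrices are allowed. If $\hat X,\hat Y$ are the column-centered $n\times d$ data matrices, we obtain

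$$\hat\rho=r(\hat X\hat Y').$$

This is a function of an $n\times n$ matrix, however large $d$ is.

We bound its trace norm from below by a quantity that leads to a Behrens–Fisher type statistic, to which the convexity argument of Hájek (1962) and Mickey and Brown (1966) applies. This controls the level. We bound it from above using the optimal transport matrix of the population. This reduces the power to a ratio of two Gaussian quadratic forms, whose worst case in the tails turns out to be an $F$ distribution.

### Summary and some caveats

Section 2 contains the finite sample theory. Section 3 computes the asymptotic variance, treats non-Gaussian data and gives a comparison with other measures. Section 4 lists extensions and open problems.

We do not give a closed form for the density of $\hat\rho$ under a general covariance matrix. The optimality statement concerns Gaussian alternatives with $\rho\ge\rho_0>0$, and says nothing about dependence that leaves $\rho$ at zero. The two-sided interval in S4 is conservative and involves $d$. Example 2.2 shows that some dependence on $d$ is unavoidable there.

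### Notation and preliminaries

We put $m=n-1$ and keep the notation (1.1) for vectors. Whenever $\rho$ appears, we assume $\Sigma_X\Sigma_Y\ne0$, so that it is defined. A positive matrix is symmetric and positive semidefinite, and a strictly positive one is also invertible. We write $\|\cdot\|_F$ for the Frobenius norm and $|K|=(K'K)^{1/2}$.

Chi-square variables appearing in a ratio are independent. Let

$$\zeta_\nu=\tfrac12\log(\chi^2_\nu/\tilde\chi^2_\nu).$$

Then $\sqrt\nu\sinh\zeta_\nu$ has Student's distribution $t_\nu$ (Cacoullos, 1965). Equivalently, $\sinh\zeta_\nu\overset{\rm d}=Z/\chi_\nu$, where $Z$ is an independent standard normal. The upper $\alpha$-quantile of $\zeta_\nu$ is thus

$$u_\nu(\alpha)=\operatorname{arsinh}\left(t_\nu(\alpha)/\sqrt\nu\right),$$

where $t_\nu(\alpha)$ is that of $t_\nu$. It decreases in $\nu$ for $\alpha<1/2$.

Write $X-\mathbb EX=A'\xi$ and $Y-\mathbb EY=B'\xi$, where $\xi\in\mathbb R^N$ is centered with identity covariance. We take for $N$ the rank of the joint covariance matrix, so that $\xi$ is an affine function of $(X,Y)$. In the Gaussian case we may instead take $N=2d$.

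Let $K=AB'$, and let $W$ be $m$ times the sample covariance matrix of $\xi$. By (1.3),

$$\rho=r(K),\qquad \hat\rho=r\left(W^{1/2}KW^{1/2}\right). \tag{1.4}$$

For Gaussian data, $W$ has the Wishart law $\mathcal W_N(m)$ of $G'G$, where $G$ is an $m\times N$ matrix of independent standard normals. Then $\hat\rho\overset{\rm d}=r(GKG')$.

Let $K=R|K|$ with $R$ orthogonal, and define

$$P_\pm=\tfrac12(R\pm I)|K|(R\pm I)'=\tfrac12\left(|K|+|K'|\pm(K+K')\right),$$

$$\Phi_\pm(W)=\left\|W^{1/2}KW^{1/2}\right\|_1\pm\operatorname{tr}(KW).$$

The matrices $P_\pm$ are positive, with $\operatorname{tr}P_\pm=\|K\|_1(1\pm\rho)$. For $|\rho|<1$ we put $Q_\pm=P_\pm/\operatorname{tr}P_\pm$. Note that $e^{2z}=\operatorname{tr}P_+/\operatorname{tr}P_-$ and $e^{2\hat z}=\Phi_+(W)/\Phi_-(W)$.

We need two deterministic and two probabilistic lemmas.

**Lemma 1.1.** *Every real square matrix $M$ satisfies*

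$$(\operatorname{tr}M)^2+\sum_{i<j}(M_{ij}-M_{ji})^2\le\|M\|_1^2.$$

*Proof.* Let $\tau=\operatorname{tr}M$ and $D=M-M'$. The left-hand side is $\ell=\tau^2+\frac12\|D\|_F^2=\operatorname{tr}((\tau I+D)'M)$. We have $(\tau I+D)'(\tau I+D)=\tau^2I+D'D$, and the nonzero singular values of the skew-symmetric matrix $D$ come in equal pairs. So $\tau I+D$ has operator norm at most $\sqrt\ell$, which gives $\ell\le\sqrt\ell\,\|M\|_1$. □

The upper bound in the next lemma is a form of the duality in Olkin and Pukelsheim (1982). The lower bound appears to be new.

**Lemma 1.2.** *For positive $W$ we have $\Phi_\pm(W)\le\operatorname{tr}(P_\pm W)$. If $W$ is strictly positive and $|\rho|<1$, then*

$$\frac1{\operatorname{tr}(Q_\pm W^{-1})}\le\frac{\Phi_\pm(W)}{\operatorname{tr}P_\pm}\le\operatorname{tr}(Q_\pm W). \tag{1.5}$$

*Proof.* For the upper bound, apply $\|UV\|_1\le\frac12(\|U\|_F^2+\|V\|_F^2)$ to $U=W^{1/2}R|K|^{1/2}$ and $V=|K|^{1/2}W^{1/2}$.

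For the lower bound it suffices to treat $\Phi_-$, since replacing $K$ by $-K$ exchanges the signs. Put

$$L=I-R,\qquad\Delta=W^{-1}-I,\qquad C=I+\tfrac12\Delta L.$$

From $L+L'=L'L$ we get $C'L+L'C=L'W^{-1}L$. If $Cv=0$, this identity gives $Lv=0$, and then $v=Cv=0$. So $C$ is invertible, and $E=LC^{-1}$ satisfies

$$E+E'=E'W^{-1}E. \tag{1.6}$$

By (1.6), the matrix $O=I-W^{-1/2}EW^{-1/2}$ is orthogonal. With $M=W^{1/2}KW^{1/2}$, it follows that

$$\Phi_-(W)\ge\operatorname{tr}(M'O)-\operatorname{tr}M=-\operatorname{tr}(K'E).$$

The identities $E=L-\frac12E\Delta L=L-\frac12L\Delta E$ give

$$E=L-\tfrac12L\Delta L+\tfrac14L\Delta E\Delta L.$$

Moreover $-\operatorname{tr}(K'L)=\operatorname{tr}P_-$ and $LK'L=-2P_-$. Therefore

$$-\operatorname{tr}(K'E)=\operatorname{tr}P_--\operatorname{tr}(P_-\Delta)+\tfrac12\operatorname{tr}(\Delta P_-\Delta E).$$

The last term is nonnegative by (1.6). Hence $\Phi_-(W)\ge\operatorname{tr}P_-\,\big(2-\operatorname{tr}(Q_-W^{-1})\big)$. The claim is homogeneous in $W$, so we may assume $\operatorname{tr}(Q_-W^{-1})=1$, and it follows. □

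The next proof transfers weight between gamma variables. This method was developed for sums with positive weights by Bock et al. (1987), Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015). Here the weights have both signs.

**Lemma 1.3.** *Let $W\sim\mathcal W_N(m)$ with $m\ge3$, and let $P,Q$ be positive with trace one. For $c\ge(m+2)/(m-2)$,*

$$\mathbb P\big(\operatorname{tr}(QW)\ge c\operatorname{tr}(PW)\big)\le\mathbb P\left(\chi^2_m/\tilde\chi^2_m\ge c\right).$$

*Proof.* The positive eigenvalues of $Q-cP$ have sum $a\le1$, and the negative ones have sum $-(a+c-1)$. If $a=0$, the probability vanishes. Otherwise it equals $\mathbb P(V\ge0)$, where $V=\sum_i\lambda_iG_i$ and:

- the $G_i$ are independent standard gamma variables of shape $k=m/2>1$;
- the positive weights sum to $1$;
- the negative weights sum to $-c'$, with $c'=1+(c-1)/a\ge c$.

It suffices to show that merging two weights of the same sign does not decrease $\mathbb P(V\ge0)$. Repeated merging then leads to $\mathbb P(G_1\ge c'G_2)\le\mathbb P(G_1\ge cG_2)$.

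Let $\lambda_1\ge\lambda_2$ have the same sign. Increase $\lambda_1$ and decrease $\lambda_2$ at unit speed until one of them vanishes. The characteristic function $\phi(t)=\prod_j(1-\mathrm i\lambda_jt)^{-k}$ changes at the rate

$$-k(\lambda_1-\lambda_2)\,t^2\,\frac{\phi(t)}{(1-\mathrm i\lambda_1t)(1-\mathrm i\lambda_2t)}.$$

By Fourier inversion, $\mathbb P(V\ge0)$ changes at the rate $-k(\lambda_1-\lambda_2)g'(0)$. Here $g$ is the density of $U=V+\lambda_1E_1+\lambda_2E_2$, with independent standard exponentials $E_1,E_2$. Before the endpoint there are at least three nonzero weights, so $\phi(t)=O(|t|^{-3k})$ and all differentiations are justified. The probability is continuous at the endpoint.

The density $g$ is log-concave, being a convolution of log-concave densities. So $g'(0)\le0$ follows if a mode $x_0$ of $g$ satisfies $x_0\le0$.

Write $U$ as a sum of independent gamma variables with weights $\gamma_j$ and shapes $k_j$. Let $g_j$ be the density of $U+\gamma_jE_3$, for a further standard exponential $E_3$. Comparing Fourier transforms gives

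$$xg(x)=\sum_jk_j\gamma_jg_j(x),\qquad \gamma_jg_j'=g-g_j.$$

Differentiating the first identity at $x_0$ shows that the numbers $\pi_j=k_j\big(1-g_j(x_0)/g(x_0)\big)$ sum to one. They are nonnegative, because $g_j$ is an average of translates of $g$. The first identity now gives

$$x_0=\mathbb EU-\sum_j\pi_j\gamma_j\le\big(k(1-c')+1\big)+c'=(k+1)-c'(k-1)\le0.\qquad\square$$

**Lemma 1.4.** *Let $W\sim\mathcal W_N(m)$ with $m\ge N\ge2$, and let $P,Q$ be positive with trace one. For every nonnegative, nondecreasing convex function $h$,*

$$\mathbb E\,h\big(\operatorname{tr}(PW)\operatorname{tr}(QW^{-1})\big)\le\mathbb E\,h\left(\chi^2_m/\chi^2_{m-N+1}\right).$$

*Proof.* By Jensen's inequality we may take $P=ww'$ and $Q=vv'$ with unit vectors $w,v$. By rotation we may take $v=e_N$ and $w=\sqrt{1-b}\,e_1+\sqrt b\,e_N$, with $b\in[0,1]$.

Let $g_1,\dots,g_N$ be the columns of $G$. Split $g_N=g^\parallel+g^\perp$ along and orthogonally to the span of the other columns. Then

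$$\eta:=\frac1{v'W^{-1}v}=\|g^\perp\|^2\sim\chi^2_{m-N+1},\qquad w'Ww=S+b\eta\sim\chi^2_m,$$

where $S=\|\sqrt{1-b}\,g_1+\sqrt b\,g^\parallel\|^2$ is independent of $\eta$. For an independent copy $\tilde\eta$ of $\eta$, compare the pairs

$$\left(\frac{S+b\eta}{\eta},\frac{S+b\tilde\eta}{\tilde\eta}\right)\qquad\text{and}\qquad\left(\frac{S+b\tilde\eta}{\eta},\frac{S+b\eta}{\tilde\eta}\right).$$

The maximum and the sum of the second pair are at least those of the first. Hence so is the sum of the values of $h$. Each entry of the second pair has the law of $\chi^2_m/\chi^2_{m-N+1}$, and taking expectations completes the proof. □

## 2 Testing linear correlation between random vectors

**Definition 2.1.** *Student's test* at level $\alpha\in(0,1/2)$ rejects independence when $T\ge t_{n-2}(\alpha)$, that is, when $\hat z\ge u_{n-2}(\alpha)$.

Fix also $\beta\in(0,1/5]$ and $\rho_0\in(0,1)$, and put $z_0=\operatorname{artanh}\rho_0$. A possibly randomized test is *successful in dimension $d$* if it satisfies two conditions over all Gaussian laws of $(X,Y)$ on $\mathbb R^d\times\mathbb R^d$:

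- it rejects with probability at most $\alpha$ whenever $X$ and $Y$ are independent;
- it rejects with probability at least $1-\beta$ whenever $\rho\ge\rho_0$.

**Theorem 2.1.** *For every $d\ge1$ and $n\ge3$, the empirical version $\hat\rho$ of (1.2) has the following properties.*

S1. *If $X$ is Gaussian and independent of $Y$, whose law is arbitrary, then*

$$\mathbb P(\hat z\ge s)\le\mathbb P(\zeta_{n-2}\ge s)\qquad\text{for all }s>0,$$

*and the same holds for $-\hat z$. Thus Student's test, one-sided or two-sided, never exceeds its nominal level.*

S2. *If $(X,Y)$ is Gaussian, $n\ge4$ and $\operatorname{artanh}\frac2{n-1}\le s\le z<\infty$, then*

$$\mathbb P(\hat z\le z-s)\le\mathbb P(\zeta_{n-1}\ge s).$$

S3. *Let $\alpha<1/2$, $\beta\le1/5$ and $\rho_0$ be as in Definition 2.1.*

*(a) If some test based on $n$ observations is successful in some dimension, then*
$$z_0\ge u_{n-1}(\alpha)+u_{n-1}(\beta).$$

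*(b) Student's test with $n\ge7$ observations is successful in every dimension if*
$$z_0\ge u_{n-2}(\alpha)+u_{n-1}(\beta).$$

*(c) If some test with $n\ge6$ observations is successful in some dimension, then Student's test with $n+1$ observations is successful in every dimension.*

S4. *Let $(X,Y)$ be Gaussian, $|\rho|<1$ and $n\ge2d+3$. Put $\Theta=\chi^2_{n-1}/\chi^2_{n-2d}$. For every nonnegative, nondecreasing convex $h$,*

$$\mathbb E\,h\left(e^{\pm2(\hat z-z)}\right)\le\mathbb E\,h(\Theta).$$

*In particular, let $q$ be the upper $\alpha$-quantile of $\Theta$, and let $e_\alpha=\mathbb E[\Theta\mid\Theta>q]$ be its expected shortfall. Then $\hat z\pm\frac12\log e_\alpha$ covers $z$ with probability at least $1-2\alpha$.*

*Proof.* **S1.** Condition on $\hat Y$. Let $H$ be an $m\times n$ matrix whose rows are an orthonormal basis of the vectors with zero sum. Then $\hat\rho=r(M)$ for $M=H\hat X\hat Y'H'$. The rows of $M$ are independent centered Gaussian vectors with covariance matrix $H\hat Y\Sigma_X\hat Y'H'$. Choose $H$ so that this matrix is $\operatorname{diag}(c_1,\dots,c_m)$.

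If all $c_j$ vanish, then $\hat\rho=0$. Otherwise rescale so that $\sum_jc_j=1$. The entries $M_{ij}\sim\mathcal N(0,c_j)$ are independent. Hence $\operatorname{tr}M$ is standard normal and independent of

$$S=\sum_{i<j}(M_{ij}-M_{ji})^2\overset{\rm d}=\sum_{i<j}(c_i+c_j)Z_{ij}^2,$$

where the $Z_{ij}$ are independent standard normals. By Lemma 1.1,

$$\hat z\ge s\quad\Longrightarrow\quad\operatorname{tr}M\ge\sinh(s)\sqrt S. \tag{2.1}$$

So $\mathbb P(\hat z\ge s)\le\mathbb E\,\psi(S)$, where $\psi(x)=\mathbb P(Z\ge\sinh(s)\sqrt x)$ is convex on $[0,\infty)$.

The weights $c_i+c_j$ lie in $[0,1]$ and sum to $m-1$. Their vector is therefore a convex combination of zero-one vectors with exactly $m-1$ ones. Jensen's inequality gives

$$\mathbb E\,\psi(S)\le\mathbb E\,\psi(\chi^2_{m-1})=\mathbb P(\zeta_{n-2}\ge s).$$

For $-\hat z$, replace $Y$ by $-Y$.

**S2.** Put $\vartheta=e^{2(z-s)}\ge1$. If $\hat z\le z-s$, then $\Phi_+(W)\le\vartheta\Phi_-(W)$. The difference $\operatorname{tr}(P_\pm W)-\Phi_\pm(W)$ is the same for both signs, and it is nonnegative by Lemma 1.2. Hence $\operatorname{tr}(P_+W)\le\vartheta\operatorname{tr}(P_-W)$. After normalization,

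$$\hat z\le z-s\quad\Longrightarrow\quad\operatorname{tr}(Q_-W)\ge e^{2s}\operatorname{tr}(Q_+W). \tag{2.2}$$

The lower bound on $s$ says that $e^{2s}\ge(m+2)/(m-2)$, so Lemma 1.3 applies.

**S3(a).** We use least favorable distributions, as in Lehmann and Romano (2005, Ch. 3). Fix $\rho_1\in(\rho_0,1)$ and $v\in(1-\rho_1,1+\rho_1)$.

Under the alternative, let $(X_1,Y_1)$ have unit variances and correlation $\rho_1$. Under the null, let it have covariance matrix $vI$. In both cases, let the other $2(d-1)$ coordinates be independent $\mathcal N(0,\varepsilon)$ variables. For small $\varepsilon$, the alternative has $\rho=\rho_1/(1+(d-1)\varepsilon)\ge\rho_0$.

In each case, draw the mean of $(X_1,Y_1)$ from $\mathcal N(0,2I-\Sigma/n)$, where $\Sigma$ is the covariance matrix of that pair. Its sample mean is then $\mathcal N(0,2I)$ under both mixtures, and is independent of the centered data.

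Let $S_\pm$ be the centered sums of squares of $(X_1\pm Y_1)/\sqrt2$. The likelihood ratio of the two mixtures is an increasing function of

$$\left(\frac1v-\frac1{1+\rho_1}\right)S_+-\left(\frac1{1-\rho_1}-\frac1v\right)S_-.$$

As $v$ varies, the ratio of the second coefficient to the first takes every positive value. Choose $v$ so that it equals $e^{2u_m(\alpha)}$.

The statistic $\frac12\log(S_+/S_-)$ is distributed as $\zeta_m$ under the null, and as $\operatorname{artanh}\rho_1+\zeta_m$ under the alternative. By the Neyman–Pearson lemma, rejecting when it exceeds $u_m(\alpha)$ is most powerful at level $\alpha$. Power $1-\beta$ thus requires $\operatorname{artanh}\rho_1\ge u_m(\alpha)+u_m(\beta)$. Now let $\rho_1\downarrow\rho_0$.

**S3(b).** We first check that $s=u_m(\beta)$ is admissible in S2. We have

$$\mathbb P\left(\zeta_m\ge\operatorname{artanh}\tfrac2m\right)=\mathbb P\left(t_m\ge2\sqrt{m/(m^2-4)}\right).$$

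For $m=6$ this equals $17/81>1/5$. For $m\ge7$ it is at least $\mathbb P(Z\ge0.79)>1/5$, because Student tails dominate normal tails by Jensen's inequality. So $s\ge\operatorname{artanh}(2/m)$.

If $\rho_0\le\rho<1$, then $0<u_{n-2}(\alpha)\le z-s$, and S2 bounds the probability of acceptance by $\beta$. If $\rho=1$, then $K$ is positive and $\hat\rho=1$ almost surely.

**S3(c).** By (a), $z_0\ge u_{n-1}(\alpha)+u_{n-1}(\beta)\ge u_{n-1}(\alpha)+u_n(\beta)$. This is the condition in (b) for $n+1$ observations.

**S4.** Take $N=2d$. By (1.5),

$$e^{\pm2(\hat z-z)}\le\operatorname{tr}(Q_\pm W)\operatorname{tr}(Q_\mp W^{-1}), \tag{2.3}$$

and Lemma 1.4 gives the first claim. With $h(x)=(x-q)_+$, Markov's inequality yields

$$\mathbb P\left(e^{\pm2(\hat z-z)}\ge e_\alpha\right)\le\frac{\mathbb E(\Theta-q)_+}{e_\alpha-q}=\alpha.\qquad\square$$

**Remark 2.1.** The bound in S1 cannot be improved for any $n$, $d$ or $s$. Let $Y$ have a density. If $\Sigma_X$ has rank one, then $\hat\rho$ is Pearson's coefficient of two random variables, and equality holds. By continuity, equality is approached by invertible matrices $\Sigma_X$. In S2, equality holds when $d=1$ and $s=z$.

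**Remark 2.2.** Some lower bound on $s$ is needed in S2. Take $X\sim\mathcal N(0,I)$ and $Y=KX$, with $K=\operatorname{diag}\left(1,-\frac b{d-1},\dots,-\frac b{d-1}\right)$ and $0<b<1$. Then $\rho>0$. As $d\to\infty$ and $b\uparrow1$, the probability $\mathbb P(\hat z\le0)$ tends to $\mathbb P(\chi^2_m\le m)>1/2$.

**Corollary 2.2** (Confidence statements)**.** *Consider Gaussian pairs $(X,Y)$ with $|\rho|<1$.*

1. *For $n\ge7$, $\beta\le1/5$ and every $d$, the bound $|z|\le|\hat z|+u_{n-1}(\beta)$ holds with probability at least $1-\beta$.*

2. *Let $d=d_n$ and $\mathbb P(Z\ge q_\alpha)=\alpha<1/2$. Let $C_n$ be the infimum, over all such pairs, of the probability that Fisher's interval $\hat z\pm q_\alpha/\sqrt{n-3}$ covers $z$. Then $\liminf_nC_n\ge1-2\alpha$ if and only if $d_n=o(\sqrt n)$.*

*Proof.* Statement 1 is trivial if $|z|<u_{n-1}(\beta)$. Otherwise apply S2 to $(X,Y)$ or $(X,-Y)$, as in the proof of S3(b).

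For statement 2, write the right-hand side of (2.3) as

$$\frac{\operatorname{tr}(Q_\pm W)}{\operatorname{tr}(Q_\mp W)}\,\Lambda,\qquad\Lambda=\operatorname{tr}(Q_\mp W)\operatorname{tr}(Q_\mp W^{-1})\ge1.$$

For $n\ge2d+3$, Lemma 1.4 gives $\mathbb E\log\Lambda\le\mathbb E\Lambda-1\le(2d+1)/(n-2d-2)$. By Lemma 1.3 and Markov's inequality, for $s\ge\operatorname{artanh}(2/m)$ and $x>0$,

$$\mathbb P\big(|\hat z-z|\ge s+x\big)\le2\,\mathbb P(\zeta_{n-1}\ge s)+\frac{2d+1}{x(n-2d-2)}.$$

If $d_n=o(\sqrt n)$, choose $x$ with $d_n/n\ll x\ll n^{-1/2}$ and $s=q_\alpha/\sqrt{n-3}-x$. The right-hand side tends to $2\alpha$.

Conversely, suppose $d_n\ge\delta\sqrt n$ along a subsequence, with $\delta>0$. Use Example 2.2 below in dimension $\lceil\delta\sqrt n\rceil$, and set the remaining coordinates to zero. If $\varepsilon\to0$ fast enough, then $\sqrt n(\hat z-z)$ converges in law to $\mathcal N(\delta/2,1)$. The limiting coverage is then below $1-2\alpha$. □

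**Example 2.1.** Let $\alpha=0.05$, $\beta=0.2$ and $\rho_0=0.3$, so that $z_0\simeq0.3095$. Since $u_{65}(0.05)+u_{65}(0.2)\simeq0.3104$, no test is successful with $66$ observations, not even for two random variables. Since $u_{66}(0.05)+u_{67}(0.2)\simeq0.3072$, Student's test is successful with $68$ observations for Gaussian vectors of any dimension.

**Example 2.2.** Let $2\le d<n$, $X\sim\mathcal N(0,I)$ and $Y=KX$, with $K=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon,-\varepsilon^2)$. The matrix $GKG'$ is symmetric. It has a single negative eigenvalue $-\varepsilon^2\ell$, where

$$\ell=\max_{\|v\|=1}\Big\{\langle g_d,v\rangle^2-\varepsilon^{-2}\langle g_1,v\rangle^2-\varepsilon^{-1}\sum_{1<i<d}\langle g_i,v\rangle^2\Big\}.$$

As $\varepsilon\to0$, $\ell$ tends to the squared distance of $g_d$ from the span of $g_1,\dots,g_{d-1}$. The sum of the positive eigenvalues tends to $\|g_1\|^2$, and $\varepsilon^2e^{2z}\to1$. Hence

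$$e^{2(\hat z-z)}\xrightarrow{\mathcal D}\chi^2_{n-1}/\chi^2_{n-d}.$$

So $n-2d$ in S4 cannot be replaced by a number larger than $n-d$. A large dimension can make $\hat\rho$ overstate a positive correlation, whereas the bound S2 on understating it does not involve $d$.

## 3 Large samples and non-Gaussian data

### 3.1 Asymptotic variance

Let $\Gamma=\Sigma_X^{-1}\#\Sigma_Y$ be the strictly positive solution of $\Gamma\Sigma_X\Gamma=\Sigma_Y$. The following formula could also be deduced from the derivative in Rippl et al. (2016). Lemma 1.2 gives it directly, together with a bound free of the dimension.

**Theorem 3.1.** *Let $X,Y$ have finite fourth moments, invertible covariance matrices and $|\rho|<1$. Assume without loss of generality that they are centered. Then $\sqrt n(\hat\rho-\rho)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$, where*

$$\sigma^2=\frac{\operatorname{var}\left(\langle X,Y\rangle-\frac\rho2\left(X'\Gamma X+Y'\Gamma^{-1}Y\right)\right)}{\left[\operatorname{tr}\left((\Sigma_X\Sigma_Y)^{1/2}\right)\right]^2}. \tag{3.1}$$

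*If $(X,Y)$ is elliptical with marginal kurtosis $\kappa$ ($\kappa=3$ in the Gaussian case), then $\sigma^2\le\frac\kappa3(1-\rho^2)^2$, with equality for $d=1$.*

*Proof.* Write $W/m=I+D$, so that $D=O_{\mathbb P}(n^{-1/2})$. Both bounds in (1.5), applied to $W/m$, equal $1+\operatorname{tr}(Q_\pm D)+O_{\mathbb P}(1/n)$. Hence

$$\hat z-z=\tfrac12\operatorname{tr}\big((Q_+-Q_-)D\big)+O_{\mathbb P}(1/n).$$

The central limit theorem gives asymptotic normality, with

$$\sigma^2=\tfrac14(1-\rho^2)^2\operatorname{var}\big(\xi'(Q_+-Q_-)\xi\big).$$

By squaring, one checks that $|K'|=A\Gamma A'$ and $|K|=B\Gamma^{-1}B'$. So

$$\xi'P_\pm\xi=\tfrac12\left(X'\Gamma X+Y'\Gamma^{-1}Y\right)\pm\langle X,Y\rangle.$$

Substituting this and $\operatorname{tr}P_\pm=\|K\|_1(1\pm\rho)$ gives (3.1).

In the elliptical case $\xi$ is spherical. Since $Q_+-Q_-$ has trace zero,

$$\operatorname{var}\big(\xi'(Q_+-Q_-)\xi\big)=\tfrac{2\kappa}3\|Q_+-Q_-\|_F^2\le\tfrac{4\kappa}3.$$

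Equality holds when $Q_+$ and $Q_-$ are projections onto two orthogonal lines, which is the case for $d=1$. □

**Example 3.1.** For the three scenarios in Table 1 of Puccetti (2022), formula (3.1) gives $\sigma\simeq0.7223$, $0.9807$ and $0.0021$. The simulated values reported there for $n=10^4$ are $0.7221$, $0.9772$ and $0.0021$.

### 3.2 Bounded kurtosis

Without normality, weaker forms of S1 and S2 still hold uniformly in the dimension.

**Theorem 3.2.** *Let $n\ge3$. Suppose that every nondegenerate linear combination of the coordinates of $(X,Y)$ has kurtosis at most $\kappa$.*

*(a) If $X$ and $Y$ are independent, Student's test rejects with probability at most $\alpha+C(\kappa^2/n)^{1/3}$, for an absolute constant $C$.*

*(b) If $0<s\le z<\infty$, then $\mathbb P(\hat z\le z-s)\le\kappa/(n\tanh^2s)$.*

*Proof.* (a) Assume that $X,Y$ are centered and that $\operatorname{tr}(\Sigma_X\Sigma_Y)=1$. Let $h_{ij}$ be the inner product of the $i$-th observation of $X$ with the $j$-th observation of $Y$. These variables are orthonormal. Conditioning on $Y$ and using Minkowski's inequality gives

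$$\mathbb Eh_{ij}^4\le\kappa\,\mathbb E(Y'\Sigma_XY)^2\le\kappa^2.$$

Put $M=\hat X\hat Y'$ and $D_{ij}=h_{ij}-h_{ji}$. With $S$ defined from $M$ as in (2.1),

$$\operatorname{tr}M=\sum_ih_{ii}-\frac1n\sum_{i,j}h_{ij},\qquad S=\sum_{i<j}D_{ij}^2-\frac1n\sum_i\Big(\sum_jD_{ij}\Big)^2.$$

The second term of $\operatorname{tr}M$ has mean zero and variance one. After division by $n(n-1)$, the first term of $S$ is a $U$-statistic with mean one and variance at most $8\kappa^2/n$. The term subtracted from it is nonnegative with mean $2/n$.

Let $\varepsilon=(\kappa^2/n)^{1/3}$, which we may assume to be at most $1/4$. By the inequalities of Chebyshev and Markov, outside an event of probability $11\varepsilon$,

$$S\ge(1-2\varepsilon)n(n-1),\qquad\operatorname{tr}M\le\sum_ih_{ii}+\varepsilon\sqrt n.$$

By (2.1), rejection then implies

$$n^{-1/2}\sum_ih_{ii}\ge t_{n-2}(\alpha)\sqrt{1-2\varepsilon}-\varepsilon.$$

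Since $\mathbb E|h_{11}|^3\le\kappa$, the Berry–Esseen theorem bounds the probability of this event by $\mathbb P(Z\ge t_{n-2}(\alpha))+O(\varepsilon)\le\alpha+O(\varepsilon)$, with absolute constants.

(b) The implication (2.2) is deterministic. For a unit vector $w$, the sample variance $w'Ww/m$ has mean one and variance at most $\kappa/n$. Hence $\operatorname{tr}((Q_--e^{2s}Q_+)W)/m$ has mean $1-e^{2s}$ and standard deviation at most $(1+e^{2s})\sqrt{\kappa/n}$. Chebyshev's inequality completes the proof. □

### 3.3 Comparison with other association measures

Other popular measures can miss a large value of $\rho$ when the dimension is large.

**Example 3.2.** Let $U_1,U_2\sim\mathcal N(0,1)$ and $V\sim\mathcal N(0,I_{d-1})$ be independent, and put

$$X=\left(U_1,V/\sqrt{d-1}\right),\qquad Y=\left(U_2,V/\sqrt{d-1}\right).$$

Then $\rho=1/2$. Fix $n$ and let $d\to\infty$. The Gram matrices $\hat X\hat X'$ and $\hat Y\hat Y'$ converge to $\hat U_1\hat U_1'+J$ and $\hat U_2\hat U_2'+J$, where $J$ is the centering matrix. They have the same joint limit when $X$ and $Y$ are independent with these marginals.

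The sample RV coefficient (Robert and Escoufier, 1976) and the sample distance correlation (Székely et al., 2007) are continuous functions of the Gram matrices. Each therefore has the same limiting law in the two cases. By S3(b), Student's test at level $0.05$ has power at least $0.8$ with $n=24$, for every $d$.

## 4 Final discussion and further extensions

For Gaussian data, the coefficient (1.2) can be tested with the critical values used for Pearson's correlation. The sample size can be planned from $\rho_0$ alone, with no knowledge of the covariance matrices or even of the dimension.

**Uncorrelated but dependent vectors**

For $d>1$ the hypothesis $\rho=0$ is larger than independence, and S1 does not cover it. For Gaussian pairs with $|\rho|<1$, Lemma 1.3 gives a substitute.

Fix a strictly positive $\Gamma_0$, possibly estimated from a separate sample. Let $z_*$ be half the logarithm of the ratio of the total variances of $\Gamma_0^{1/2}X+\Gamma_0^{-1/2}Y$ and $\Gamma_0^{1/2}X-\Gamma_0^{-1/2}Y$. Since

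$$\operatorname{tr}(\Gamma_0\Sigma_X)+\operatorname{tr}(\Gamma_0^{-1}\Sigma_Y)\ge2\|K\|_1,$$

the number $z_*$ has the sign of $z$ and satisfies $|z_*|\le|z|$. Its sample version $\hat z_*$ is half the logarithm of a ratio of the kind treated in Lemma 1.3. So for $n\ge7$ and $\beta\le1/5$, the interval $\hat z_*\pm u_{n-1}(\beta)$ covers $z_*$ with probability at least $1-2\beta$. This gives a test of $\rho=0$ and a lower confidence bound for $|\rho|$ in every dimension.

**Open problems**

We do not know whether the extra observation in S3 is ever needed. It could be removed by proving that, in the relevant range, the lower tail of $\hat\rho$ is largest for $d=1$.

It would also be useful to replace the expected shortfall in S4 by a quantile, and to close the gap between $n-2d$ and the value $n-d$ of Example 2.2. Finally, our finite sample results do not cover the rank version of (1.2).
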